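\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}

\title{Second-Order Optimal Regression under Left-Truncation and Right-Censoring: A Cross-Fitted Sieve Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cohort studies with delayed entry and incomplete follow-up, the coefficients of the semiparametric linear model can be estimated efficiently. Existing theory does not say how fast the efficiency bound is approached. We construct an estimator that, for an error hazard of unknown smoothness $p>1$, has an efficient linear expansion with remainder of order $n^{-(p-1)/(2p+1)}$ in every moment. Its normalized mean squared error differs from the information bound by the square of this rate. Minimax lower bounds show that neither exponent can be improved. For $p\ge 5/2$, Wald intervals have coverage error $O(n^{-c})$ for every $c<1/2$. The results strengthen the efficiency theorem of Matthews and Nan, which assumes $p\ge3$, ties the number of knots to $p$, and gives an $o_p(1)$ remainder.
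\end{abstract}

\section{Introduction}

Studies of late-life disease seldom follow people from birth. A person joins the cohort at some age, and only if the disease has not yet appeared, so the onset time is left-truncated. Follow-up may stop before onset, so the onset time is also right-censored. Because such cohorts are costly and often small, it matters both whether an analysis is efficient in the limit and how quickly the limit is reached.

Let $Y^*$, $T$ and $C$ be the event, entry and censoring times after a known increasing transformation. We study the model
\begin{equation}\label{model}
Y^*=X^\top\beta_0+e,
\end{equation}
where $\beta_0\in\mathbb R^d$ and $e$ is independent of $(T,C,X)$ with unknown hazard $\lambda_0=\exp(g_0)$. Put $Y=Y^*\wedge C$ and $\Delta=1(Y^*\le C)$. The data are $n$ independent draws of $(Y,\Delta,X,T)$ from its distribution given $Y>T$.

The first-order theory of \eqref{model} is well developed. Rank methods go back to Bhattacharya et al.\ \cite{BCY} for truncated data and include the weighted log-rank estimators of Tsiatis \cite{Ts} for censored data. Lai and Ying \cite{LY91,LY92} treated both features, found the information bound, and attained it with estimated weights. Kim and Lai \cite{KL} estimated the score by cross-validated splines. For censored data, efficient estimators were also given by Zeng and Lin \cite{ZL}, Ding and Nan \cite{DN} and Lin and Chen \cite{LC}. Matthews and Nan \cite{MN} carried the spline likelihood of \cite{DN} over to truncation. Their Theorem~2 states that the estimator equals the efficient linear statistic up to $o_p(n^{-1/2})$. It requires $g_0$ to have smoothness $p\ge3$ and the number of knots to grow with an exponent between $1/(2p+2)$ and $1/(2p)$.

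These results cannot distinguish between efficient estimators, and they do not quantify the error of a confidence interval. Second-order theory can. For complete data, Mammen and Park \cite{MP} and Linton and Xiao \cite{LX} analyzed particular adaptive estimators at second order. Optimality among all estimators was obtained by Golubev and H\"ardle \cite{GH} in partial linear models, and by Dalalyan, Golubev and Tsybakov \cite{DGT} for the shift of a signal in Gaussian white noise. The last paper is closest to ours. It finds the exact second-order constant in its model, and it proposes the general principle that the second-order term is the risk of estimating the score. We know of no second-order minimax result for \eqref{model}.

We determine the second-order rates in \eqref{model} and attain them without knowing $p$. The exponent is the one that the principle of \cite{DGT} suggests. The difficulties are specific to event time data. The efficient score involves a risk-set mean that is rough and moves with $\beta$, its empirical version is discontinuous in $\beta$, and the risk sets empty out at both ends of the residual range. We also show that the normal approximation is considerably more accurate than the linear expansion from which it is usually derived.

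\section{Cross-Fitted Sieve Approach}\label{sec:est}

Write $\epsilon_\beta=Y-X^\top\beta$, $\tau_\beta=T-X^\top\beta$, $N_\beta(s)=\Delta1(\epsilon_\beta\le s)$ and $R_\beta(s)=1(\tau_\beta<s\le\epsilon_\beta)$. Let $P_n$ denote the empirical measure of whichever subsample is in use. The weighted log-rank statistic is
\[
U(w,\beta)=P_n\int w(s)\{X-\bar X_\beta(s)\}\,dN_\beta(s),\qquad
\bar X_\beta(s)=\frac{P_n\{XR_\beta(s)\}}{P_nR_\beta(s)},
\]
with $0/0=0$. We use it in a split-sample one-step scheme of the kind introduced in \cite{Bi,Sc}. The inputs are a compact set $\cB$ containing $\beta_0$, a polynomial degree $k\ge1$, and a constant $a$ lying below $\tau_\beta$ for all $\beta$ within distance one of $\cB$. In each rule below, $n$ is the size of the sample to which that rule is applied, and at most fifteen observations are dropped so that the splits are even.

\emph{Initial estimator.} Group the sample into disjoint pairs. Let $\Psi_n(\beta;u,x)$ be the average over pairs, with members labelled 1 and 2, of
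\[
\{1(X_1\le x)-1(X_2\le x)\}\,\Delta_1\,1(\epsilon_{\beta,1}\le u)\,R_{\beta,2}(\epsilon_{\beta,1}).
\]
The initial estimator minimizes $\sup_{u,x}|\Psi_n(\beta;u,x)|$ over a finite $n^{-1/2}$-net of $\cB$. It combines the comparable pairs of \cite{BCY} with indicator test functions as in \cite{DL}.

\emph{Sieve.} Put $b_n=a+\lceil\log^2n\rceil$ and $\kappa_n=\exp\{(\log n)^{1/2}\}$. For an integer $K$, divide the $i$th unit interval of $[a,b_n)$ into $\lceil Ke^{-\sqrt i}\rceil$ equal cells. The window $W_j$ is the union of cell $j$ and its neighbors. Add the first and last cells as two further windows, so that every point lies in exactly three windows. A sieve element is a tuple $\phi=(\phi_j)$ of polynomials of degree at most $k$ with $|\phi_j|\le\kappa_n$ on $W_j$. We fit it by the least squares contrast for intensities \cite{RB},
\[
\cC(\phi)=P_n\sum_j\Big\{\int_{W_j}\phi_j^2R_\beta\,ds-2\int_{W_j}\phi_j\,dN_\beta\Big\}.
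\]

\emph{Weight and slope.} Suppose a pilot rule for estimating $\beta_0$ is given. Split a subsample into four equal parts.
\begin{enumerate}
\item On the first part compute the pilot $\beta'$. Use $\beta=\beta'$ in $\cC$.
\item On the second part compute a minimizer $\hat\phi_K$ of $\cC$ for each power of two $K\le n$.
\item On the third part choose $\hat K$ to minimize $\cC(\hat\phi_K)+K/n$. On cell $j$, let $\hat\lambda$ be the $j$th polynomial of $\hat\phi_{\hat K}$. Let $\hat w$ be $\dot{\hat\lambda}/\hat\lambda$ clipped to $[-\kappa_n,\kappa_n]$, with $\hat w=0$ where $\hat\lambda\le0$ and outside $[a,b_n)$.
\item On the fourth part compute the matrix $\hat J$ with columns
\[
\hat Ju_j=\tfrac12n^{1/2}\{U(\hat w,\beta'+n^{-1/2}u_j)-U(\hat w,\beta'-n^{-1/2}u_j)\},
\]
where $u_1,\dots,u_d$ are the coordinate vectors. Replace $\hat J$ by the identity if it has a singular value below $1/n$.
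\end{enumerate}

\emph{Update.} Split the sample into four equal folds and consider the triples $(2,3,1)$, $(3,1,2)$, $(1,2,3)$ and $(1,2,4)$. For each triple, compute the pilot $\tilde\beta$ on the first listed fold, $(\hat w,\hat J)$ on the second, and
\begin{equation}\label{step}
\tilde\beta-\hat J^{-1}U(\hat w,\tilde\beta)
\end{equation}
with $U$ evaluated on the third. Average the four values and take a nearest point of $\cB$. This turns a pilot rule into a new rule. Our estimator $\hat\beta_n$ is obtained by applying the update twice, starting from the initial estimator. With $\tilde\beta$, $\hat w$ and $\hat J$ from the triple $(1,2,3)$ of the final update, the variance estimator is
\[
\hat\Sigma=\hat J^{-1}\hat\Omega\hat J^{-\top},\qquad
\hat\Omega=P_n\int\hat w^2(X-\bar X_{\tilde\beta})^{\otimes2}dN_{\tilde\beta}\quad\text{on fold 3}.
\]

\section{Asymptotic Results}

Let $Q$ be the law of $(T,C,X)$ among enrolled subjects, so that $T<C$ under $Q$. As in condition (A.5)(c) of \cite{MN}, $Q$ does not vary with the parameters. Given $(T,C,X)$, the event time has hazard $\lambda_0(t-X^\top\beta_0)$ at $t>T$. We write $P$ for expectation over one observation with everything else held fixed, and a subscript $0$ means $\beta=\beta_0$. Define
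\[
y_0=PR_0,\quad m_0=P(XR_0)/y_0,\quad V_0=P\{(X-m_0)^{\otimes2}R_0\},\quad dM_0=dN_0-R_0\lambda_0\,ds.
\]
The efficient score of \cite{LY92} and its variance are
\[
l^*=-\int\dot g_0\,(X-m_0)\,dM_0,\qquad I=\int\dot g_0\dot\lambda_0V_0\,ds.
\]
Put $\jp s=1+|s|$. For fixed $\nu\ge0$, let $\|\lambda\|_p$ be the supremum over $s$ of $\jp s^{-\nu}$ times the H\"older norm of order $p$ of $\lambda$ on $[s,s+1]$. For integer $p$ this norm requires the derivative of order $p-1$ to be Lipschitz. We use the following conditions.

\medskip
\noindent(A.1) $\beta_0$ is an interior point of $\cB$.

\noindent(A.2) $X$ and $T$ are bounded. The censoring time may be unbounded or infinite.

\noindent(A.3) $\inf\lambda_0>0$ and $\|\lambda_0\|_p<\infty$ for some $p>1$. Only the values $\lambda_0(t-X^\top\beta_0)$ with $T<t<C$ affect the data, so $\lambda_0$ may be redefined elsewhere to meet this condition.

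\noindent(A.4) Under $Q$, $T$ given $X$ has a density, and so does $C$ given $(T,X)$ apart from any mass at infinity. The total variations on $\mathbb R$ of both densities have finite expectation.

\noindent(A.5) $I$ is nonsingular. For $\beta\in\cB\setminus\{\beta_0\}$ there is no function $\lambda$ such that, almost surely, $\lambda(t-X^\top\beta)=\lambda_0(t-X^\top\beta_0)$ for almost all $t\in(T,C)$.

\noindent(A.6) If $p\ge2$, there is $c>0$ with the following property. For each $\beta\in\cB$, every $s$ is an endpoint of an interval of length $c$ on which $\pi_\beta\ge c\,\pi_\beta(s)$, where $\pi_\beta(s)=Q(T<s+X^\top\beta\le C)$.
\medskip

These conditions and those of \cite{MN} are not nested. Condition (A.3) lowers the smoothness from $p\ge3$ to $p>1$, but imposes it on the whole residual range. It admits normal and logistic errors even without censoring. We take $T$ bounded. Condition (A.4) allows densities with jumps. The identifiability requirement in (A.5) does not appear in \cite{MN}, but some such requirement is unavoidable. If $X\in\{0,1\}$ and $\lambda_0$ is periodic over the residual range, adding the period to $\beta_0$ leaves the law of the data unchanged, although $I$ can be positive.

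Condition (A.6) excludes ever narrower isolated spikes in the probability of being under observation. A Lipschitz function with finitely many monotone pieces has the stated property. If the functions $t\mapsto Q(T<t\le C\mid X)$ have it with a common constant, then all $\pi_\beta$ have it with half that constant. In particular, the simulation designs of \cite{MN} satisfy (A.2)--(A.4) and (A.6).

Fix $(\beta^\circ,\lambda^\circ)$ satisfying the conditions, and take $L$ larger than $\|\lambda^\circ\|_p$ and $1/\inf\lambda^\circ$. Our bounds are uniform over
\[
\Theta=\{(\beta_0,\lambda_0):\|\lambda_0\|_p\le L,\ \inf\lambda_0\ge1/L,\ |\beta_0-\beta^\circ|+\sup|\lambda_0-\lambda^\circ|\le\varepsilon\},
\]
where $\varepsilon>0$ is fixed and sufficiently small. For an estimator $\check\beta$, define the remainder and the rate
\[
\cR_n(\check\beta)=n^{1/2}(\check\beta-\beta_0)-n^{-1/2}I^{-1}\sum_{i=1}^nl_i^*,\qquad
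\rho_n=n^{-(p-1)/(2p+1)}.
\]

\begin{theorem}\label{t1}
Suppose (A.1)--(A.6) hold and $k\ge p-1$. For every $q\ge1$,
\[
\sup_\Theta E|\cR_n(\hat\beta_n)|^q=O(\rho_n^q).
\]
In particular, $n^{1/2}(\hat\beta_n-\beta_0)\to N(0,I^{-1})$ in distribution.
\end{theorem}

\begin{remark}
The estimator does not use $p$, $\nu$, $L$ or $Q$, and adaptation costs no logarithmic factor. Condition (A.3) for one $p$ implies it for all smaller values, and (A.6) is void for $p<2$. Hence (A.1)--(A.5) alone give efficiency with a polynomially small remainder, for any $k\ge1$.
\end{remark}

Theorem \ref{t1} bounds the error in the second moment only by $O(\rho_n)$. The next theorem squares this bound by showing that the remainder is almost uncorrelated with the linear term.

\begin{theorem}\label{t2}
Under the conditions of Theorem \ref{t1},
\[
\sup_\Theta\big|\,nE(\hat\beta_n-\beta_0)^{\otimes2}-I^{-1}\big|=O(\rho_n^2).
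\]
\end{theorem}

A similar cancellation holds for smooth functions of the linear term. It yields a rate for the coverage of Wald intervals, and thereby a quantitative counterpart of the variance consistency in Theorem~3 of \cite{MN}.

\begin{theorem}\label{t3}
Under the conditions of Theorem \ref{t1}, for $z\ne0$ and every $c<\min\{1/2,\,2(p-1)/(2p+1)\}$,
\[
\sup_\Theta\sup_x\Big|\pr\big\{n^{1/2}z^\top(\hat\beta_n-\beta_0)\le x(z^\top\hat\Sigma z)^{1/2}\big\}-\Phi(x)\Big|=O(n^{-c}),
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

At $p=3$, the lowest smoothness allowed in \cite{MN}, the remainder is $O(n^{-2/7})$, the excess risk is $O(n^{-4/7})$, and the coverage error is $O(n^{-c})$ for every $c<1/2$. The last theorem shows that the exponents in Theorems \ref{t1} and \ref{t2} are optimal. Its infima run over all estimators, including those that know $Q$ and $\Theta$.

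\begin{theorem}\label{t4}
Suppose (A.1)--(A.5) hold and $z\ne0$.

(a) There is $c>0$ such that
\[
\liminf_n\,\inf_{\check\beta}\,\sup_\Theta\,\pr\{|z^\top\cR_n(\check\beta)|\ge c\rho_n\}>0.
\]

(b) Suppose also that, for constants $s_1<s_2$, we have $T-X^\top\beta^\circ\le s_1$ and $C-X^\top\beta^\circ\ge s_2$ almost surely, and that $\dot\lambda^\circ$ has compact support in $(s_1,s_2)$. Then
\[
\liminf_n\,\inf_{\check\beta}\,\sup_\Theta\,\rho_n^{-2}\big[nE\{z^\top(\check\beta-\beta_0)\}^2-z^\top I^{-1}z\big]>0.
\]
\end{theorem}

Part (a) applies to every design and every center. Part (b) concerns a particular class, which is enough to show that Theorem \ref{t2} cannot be improved under its hypotheses. For an example, let $\beta^\circ=0$ and let $X$ be bounded with nonsingular covariance. Let $T$ and $C$ be uniform on $(-2,-1)$ and $(1,2)$, independent of each other and of $X$. Let $\lambda^\circ$ be smooth, positive and nonconstant, with derivative supported in $(-1,1)$. If $\cB$ is a small ball, (A.5) holds by the local argument in Lemma \ref{l:pilot}, and the other conditions are immediate. All proofs are in the Appendix.

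\section{Discussion}

The price of not knowing the error distribution in \eqref{model} has the same order as the risk of estimating the derivative of its hazard. Cross-validation suffices to attain this order, and the risk sets need not be bounded away from zero. For $p\ge5/2$, Wald inference has almost parametric accuracy, although no estimator has a parametric remainder.

Our estimator is not the joint sieve likelihood maximizer of \cite{MN}, and we make no second-order claim about that maximizer. We have determined rates and not constants, and we do not claim that Theorem \ref{t3} is optimal. The repeated splitting serves the proofs and may be costly in small samples; we have not studied it numerically. Exact constants, and entry or censoring times with finite atoms, remain to be treated.

\appendix

\section{Risk Sets}

Bounds hold for large $n$, uniformly on $\Theta$. We write $\rho=\rho_n$ and $\alpha=(p-1)\wedge1$. The symbol $\ell$ denotes a nonrandom factor $n^{o(1)}$ that may change from line to line. Note that $\ell n^{-\alpha/2}=o(\rho)$. All subsamples have size proportional to $n$.

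We write $\xi=O_*(a_n)$ if $\|\xi\|_q=(E|\xi|^q)^{1/q}=O(a_n)$ for every $q$. Such bounds multiply, by H\"older's inequality. They also imply that $|\xi|>n^ca_n$, for fixed $c>0$, has probability smaller than any power of $n$; we call such events negligible. We use Rosenthal's inequality in the following form \cite{LLP,Pi}. A martingale $M$ with jumps bounded by $b$ satisfies
\begin{equation}\label{ros}
\|M_\infty\|_q\le c_q\big(\|\langle M\rangle_\infty^{1/2}\|_q+b\big),\qquad q\ge2.
\end{equation}
This includes sums of independent centered vectors in Euclidean space, with $\langle M\rangle_\infty$ the sum of their expected squared norms and $c_q$ free of the dimension.

A subscript $\delta$ refers to $\beta=\beta_0+\delta$, where $\delta$ is bounded and independent of the subsample in use. Thus $y_\delta$, $m_\delta$ and $V_\delta$ are defined from $R_\delta(s)=R_0(s+X^\top\delta)$, and $\hat y=P_nR_\delta$. The process $M_\delta(s)=M_0(s+X^\top\delta)$ satisfies $dM_\delta=dN_\delta-R_\delta\lambda_0(s+X^\top\delta)ds$. It is a martingale in the filtration that knows $\delta$ and all $(T_i,C_i,X_i)$ at the start. Put
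\[
r(s\mid x)=\pr\{R_0(s)=1\mid X=x\},\qquad r_0=r(s\mid X),\qquad r_\delta=r(s+X^\top\delta\mid X).
\]
By (A.2) and (A.3), $r(s\mid x)\lesssim e^{-s/L}$. The range $s>b_n-O(1)$ therefore contributes $O_*(n^{-c})$, for every $c$, to each ordinary or stochastic integral below. We restrict integrals to $[a,b_n]$ and ignore bounded shifts of the upper limit. On this range, $\lambda_0$ and $g_0$ have local H\"older norms of order $p$ at most $\ell$.

Given the risk set at $s$, the covariates of its members are independent and identically distributed. For a function $f$ of $X$, let $\hat f$ be its average over the risk set and $\bar f=P(fR_\delta)/y_\delta$. Then, uniformly in $s$ and conditionally on $\delta$,
\begin{equation}\label{rs}
\hat y^{1/2}(\hat f-\bar f)=O_*(n^{-1/2}\operatorname{osc}f),
\end{equation}
where $\operatorname{osc}f$ is the oscillation of $f$ over the support of $X$.

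Finally, for $\delta=O_*(n^{-1/2})$, we write $\xi\doteq\xi'$ if $\xi-\xi'=\Gamma(\delta)+O_*(\rho^2)$. Here $\Gamma$ is a nonrandom linear map of norm at most $\ell$ that depends only on $n$ and the law of the data.

\begin{lemma}\label{l:risk}
Let $\delta=O_*(n^{-1/2})$ and $u=|\delta|\sup|X|$. There are functions $H\ge0$ and $\bar H=y_0^{1/2}+H$ with
\[
\int H^2=O_*(\ell/n),\qquad\int H\bar H=O_*(\ell n^{-1/2}),
\]
such that the following holds. For any function $v$ with $|v|\le u$, put $r_v=r\{s+v(X)\mid X\}$ and $m_v=P(Xr_v)/Pr_v$. Then
\[
|(Pr_v)^{1/2}-y_0^{1/2}|\le H,\qquad P|r_v-r_0|\le2H\bar H,\qquad|m_v-m_0|\lesssim H/\bar H.
\]
Moreover, $|V_\delta-V_0|\lesssim H\bar H$ and $\int\dot g_0\dot\lambda_0V_\delta\doteq I$.
\end{lemma}

\begin{proof}
The function $r$ is the difference of the conditional distribution functions of $\tau_0$ and $\epsilon_0$. Let $f_1$ and $f_2$ be the densities in (A.4), shifted by $X^\top\beta_0$. Then
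\[
\dot r(s\mid X)=f_1(s\mid X)-\lambda_0(s)r(s\mid X)-E\Big[f_2(s\mid T,X)\exp\Big(-\int_{\tau_0}^{s\vee\tau_0}\lambda_0\Big)\Bigm|X\Big].
\]
The exponential is monotone in $s$. Both it and $r$ decay exponentially, while $\lambda_0$ and $\dot\lambda_0$ grow polynomially. Hence $P\,\TV(\dot r)\lesssim1$. Integration by parts gives
\begin{equation}\label{ibp}
P\int_{\mathbb R}\frac{\dot r^2}{r+1/n}\,ds=-P\int_{\mathbb R}\log(1+nr)\,d\dot r\lesssim\log n.
\end{equation}
Define $H(s)^2=P\sup_{|t|\le u}\{r^{1/2}(s+t\mid X)-r^{1/2}(s\mid X)\}^2$. Replacing $r^{1/2}$ by $(r+1/n)^{1/2}$ changes it by at most $n^{-1/2}$. By Cauchy--Schwarz and \eqref{ibp}, $\int H^2\le\ell(u^2+1/n)$. The bound on $\int H\bar H$ follows because $\int y_0\lesssim1$.

The first two pointwise bounds are the triangle and Cauchy--Schwarz inequalities in $L^2(P)$. The third is trivial if $H\ge y_0^{1/2}$. Otherwise $y_0\ge\bar H^2/4$, and it follows from $y_0(m_v-m_0)=P\{(m_v-X)(r_0-r_v)\}$. Lastly,
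\[
V_\delta-V_0=P\{(X-m_0)^{\otimes2}(r_\delta-r_0)\}-y_\delta(m_\delta-m_0)^{\otimes2}.
\]
The last term is $O(H^2)$, and $P\int|r_\delta-r_0-\dot r(s\mid X)X^\top\delta|\,ds\lesssim|\delta|^2P\,\TV(\dot r)$. Both remaining claims follow.
\end{proof}

Put $D_\delta=X-m_\delta(s)$ and $D_*=X-m_0(s+X^\top\delta)$. Applying Lemma \ref{l:risk} with $v(x)=x^\top\delta$ and with constant $v$ gives
\begin{equation}\label{dd}
|D_*-D_\delta|\lesssim H/\bar H,\qquad P\int|D_*-D_\delta|^2r_\delta=O_*(\ell/n).
\end{equation}

\section{The Initial Estimator and the Sieve Weight}

\begin{lemma}\label{l:pilot}
For small $\varepsilon$, $I^{-1}$ is bounded on $\Theta$ and the initial estimator has error $O_*(n^{-1/2})$.
\end{lemma}

\begin{proof}
At $\beta=\beta_0+\delta$, the mean of $\Psi_n$ is
\[
\Psi(\beta;u,x)=\int_{-\infty}^uy_\delta^2\operatorname{cov}\{1(X\le x),\lambda_0(s+X^\top\delta)\mid R_\delta(s)=1\}\,ds.
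\]
With $\|\cdot\|$ the supremum over $(u,x)$, we have $\|\Psi(\beta)\|\lesssim|\delta|$. We claim that also $\|\Psi(\beta)\|\gtrsim|\delta|$ on $\cB$, if $\varepsilon$ is small.

Otherwise there are true parameters tending to $(\beta^\circ,\lambda^\circ)$, and nonzero $\delta_j$, along which $\|\Psi\|/|\delta_j|\to0$. By Arzel\`a--Ascoli, the hazards converge in $C^1$ on compact sets. Dominated convergence then shows that $I$ converges, and it justifies the following limits along subsequences.

If $\delta_j\to\delta\ne0$, then $\Psi(\beta^\circ+\delta)\equiv0$ at the center. For almost every $s$, $\lambda^\circ(s+X^\top\delta)$ is then almost surely constant on $\{R_\delta(s)=1\}$, which contradicts (A.5). If $\delta_j\to0$ and $\delta_j/|\delta_j|\to v$, then
\[
\int_{-\infty}^uy_0^2\dot\lambda^\circ\operatorname{cov}\{1(X\le x),X^\top v\mid R_0(s)=1\}\,ds=0\quad\text{for all }u,x.
\]
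Thus $\dot\lambda^\circ v^\top V_0v=0$ almost everywhere, so $v^\top Iv=0$, again a contradiction. This proves the claim.

Each summand of $\Psi_n$ is a difference of indicators of intersections of a fixed number of half-spaces. These sets form a VC class, so $\sup_\beta\|\Psi_n-\Psi\|=O_*(n^{-1/2})$ by \cite[Theorem 2.14.1]{VW}. The error of the minimizer is at most a constant times $\sup_\beta\|\Psi_n-\Psi\|+n^{-1/2}$.
\end{proof}

\begin{lemma}\label{l:w}
If the pilot takes values in $\cB$ and has error $O_*(n^{-1/2})$, then for every $\mu\ge0$,
\begin{equation}\label{wacc}
\int\jp s^\mu(\hat w-\dot g_0)^2y_0\,ds=O_*(\rho^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta$ be the pilot error. Let $K_*\asymp n^{1/(2p+1)}$ be a power of two, so that $K_*^{-2p}\asymp K_*/n$ and $K_*^3/n\asymp\rho^2$. Write $\|\phi\|_y^2=\sum_j\int_{W_j}\phi_j^2y$, and identify $\lambda_0$ with the tuple of its restrictions to the windows.

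\emph{Step 1: the fit at $K=K_*$.} Taylor polynomials give a sieve element $\phi^*$ with $|\phi_j^*-\lambda_0|\lesssim\jp s^\nu e^{p\sqrt{s-a}}K^{-p}$ on $W_j$. All moments of $\hat y(s)$ decay exponentially in $s$. Hence $\phi^*-\lambda_0$ is $O_*(K^{-p})$ in both $\|\cdot\|_{\hat y}$ and $\|\cdot\|_{y_\delta}$. Put $v=\hat\phi_K-\phi^*$. Since $|\lambda_0(s+X^\top\delta)-\lambda_0(s)|\le\ell|\delta|$, the inequality $\cC(\hat\phi_K)\le\cC(\phi^*)$ gives
\begin{equation}\label{basic}
\|v\|_{\hat y}^2\le2\chi\|v\|_{y_\delta+1/n}+O_*(K^{-p})\|v\|_{\hat y}.
\end{equation}
Here $\chi$ is the Euclidean norm of $(P_n\int_{W_j}B_{jl}\,dM_\delta)_{j,l}$, where $(B_{jl})_l$ is an orthonormal basis of the polynomials of degree at most $k$ in $L^2(W_j,y_\delta+1/n)$.

We have $E(\chi^2\mid\delta)\lesssim n^{-1}\sum_ii^\nu\lceil Ke^{-\sqrt i}\rceil\lesssim K/n$. Also $\int_{W_j}B_{jl}^2\le n$, and windows have length at least $1/K$, so $|B_{jl}|\lesssim(Kn)^{1/2}$. The vector contributed by one observation therefore has a jump part of norm $O\{(Kn)^{1/2}\}$ and, by Cauchy--Schwarz, a compensator part of norm at most $\ell n^{1/2}$. By \eqref{ros}, $\chi=O_*\{(K/n)^{1/2}\}$.

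The binomial bound $\pr(\hat y<y_\delta/2\mid\delta)\le e^{-cny_\delta}$ gives $(y_\delta-2\hat y)_+=O_*(1/n)$ uniformly in $s$. As $|v_j|\le2\kappa_n$, it follows that $\|v\|^2_{y_\delta+1/n}\le2\|v\|_{\hat y}^2+O_*(\ell/n)$. Solving \eqref{basic}, we obtain $d_{K_*}=O_*(K_*/n)$, where $d_K=\|\hat\phi_K-\lambda_0\|_{y_\delta}^2$.

\emph{Step 2: validation.} Every point lies in three windows, so $\cC(\lambda_0)$ does not depend on $K$. On the third part, $\cC(\hat\phi_K)-\cC(\lambda_0)$ is conditionally an average of independent terms. They are bounded by $\ell$, have mean $d_K+O(\ell|\delta|d_K^{1/2})$, and have second moment at most $\ell d_K$. Apply \eqref{ros} and sum over the $O(\log n)$ values of $K$ to get
\[
\max_K\big\{|\cC(\hat\phi_K)-\cC(\lambda_0)-d_K|-d_K/2\big\}_+=O_*(\ell/n).
\]
Comparison of $\hat K$ with $K_*$ yields $d_{\hat K}+\hat K/n=O_*(K_*/n)$. Since $y_0\le2y_\delta+2H^2$,
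\begin{equation}\label{cv}
\hat K=O_*(K_*),\qquad\|\hat\phi_{\hat K}-\lambda_0\|_{y_0}^2=O_*(K_*/n).
\end{equation}

\emph{Step 3: differentiation.} Put $\bar\sigma=(\log n)^{2\mu+1}/K_*$. Call $s$ good if it is an endpoint of an interval of length $\bar\sigma$ on which $y_0\ge c'y_0(s)$, where $c'\le1/2$ is a small constant. Since $\tau_0$ is bounded, $y_0(s)\asymp\pi_{\beta_0}(s)\exp(-\int_a^s\lambda_0)$. Thus for $p\ge2$ every $s\le b_n$ is good, by (A.6).

At a point that is not good, $y_0$ falls below $y_0(s)/2$ on both sides within distance $\bar\sigma$. Then $y_0(s)\le\bar\sigma\,\TV(\dot y_0;[s-\bar\sigma,s+\bar\sigma])$. So for $p<2$ these points contribute at most $\ell\bar\sigma^2=o(\rho^2)$ to \eqref{wacc}.

For $s$ in the $i$th unit interval, put $\sigma=c_\mu i^\mu/(\hat K\vee K_*)$. If $c_\mu$ is small, $\sigma$ is less than $\bar\sigma$ and less than the lengths of the cell of $s$ and its neighbors. A good $s$ in cell $j$ with $y_0(s)>0$ is thus an endpoint of an interval $\mathcal I_s\subset W_j$ of length $\sigma$ on which $y_0\gtrsim y_0(s)$. Let $\hat\phi_j$ be the selected polynomial on $W_j$. Apply equivalence of norms for polynomials to the difference between $\hat\phi_j$ and the Taylor polynomial of $\lambda_0$ at $s$. This gives
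\[
\{\dot{\hat\lambda}(s)-\dot\lambda_0(s)\}^2y_0(s)\lesssim\sigma^{-3}\int_{\mathcal I_s}(\hat\phi_j-\lambda_0)^2y_0+\jp s^{2\nu}\sigma^{2p-2}y_0(s).
\]
Multiply by $\jp s^\mu$ and integrate over good $s$. By Fubini's theorem and \eqref{cv}, the result is at most a constant times
\[
(\hat K\vee K_*)^2\|\hat\phi_{\hat K}-\lambda_0\|^2_{y_0}+K_*^{2-2p}=O_*(\rho^2).
\]
Finally, separating the cases $\hat\lambda\ge\lambda_0/2$ and $\hat\lambda<\lambda_0/2$ shows that $|\hat w-\dot g_0|\lesssim|\dot{\hat\lambda}-\dot\lambda_0|+\ell|\hat\lambda-\lambda_0|$. The second term contributes $O_*(\ell K_*/n)=O_*(\rho^2)$.
\end{proof}

\section{Expansion of the Log-Rank Statistic}

Call a random pair $(w,\delta)$ admissible if it is independent of the subsample in use, $\delta$ is bounded and $O_*(n^{-1/2})$, $|w|\le\ell$, and $w$ satisfies \eqref{wacc} for every $\mu$. Since $y_\delta\le2y_0+2H^2$, \eqref{wacc} then holds with $y_\delta$ as well. Define the symmetric matrix $J(w)=\int w\dot\lambda_0V_0$. Cauchy--Schwarz and Lemma \ref{l:risk} give
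\begin{equation}\label{Jw}
J(w)=I+O_*(\rho),\qquad\int w\dot\lambda_0V_\delta\doteq J(w).
\end{equation}
For the second relation, note that $\int|w-\dot g_0|H\bar H=O_*(\ell\rho n^{-1/2})$.

\begin{lemma}\label{l:shift}
Let $(w,\delta)$ be admissible, $f_1,f_2\in\{\dot g_0,\dot\lambda_0\}$, and let $\Pi$ be a fixed polynomial. Uniformly in $|\vartheta|\le1$,
\[
P\int f_1(s)\{f_2(s+\vartheta X^\top\delta)-f_2(s)\}\,\Pi(X,m_0)\,r_0\,ds\doteq0.
\]
This remains true with $(m_\delta,r_\delta)$ in place of $(m_0,r_0)$, and with $w$ in place of $f_1=\dot g_0$.
\end{lemma}

\begin{proof}
The factor in braces is at most $\ell|\delta|^\alpha=O_*(\rho)$. By Lemma \ref{l:risk} and \eqref{wacc}, each replacement therefore costs $O_*(\rho^2)$. If $p>2$, Taylor expansion of $f_2$ leaves an error $\ell|\delta|^{(p-1)\wedge2}=O_*(\rho^2)$.

Let $p\le2$ and $h=n^{-1/(2p+1)}$, so that $\rho=h^\alpha$ and $n^{-1/2}=h^{\alpha+3/2}$. Mollification gives $f_1=f_{11}+f_{12}$ with $|f_{12}|\le\ell h^\alpha$ and $|\dot f_{11}|\le\ell h^{\alpha-1}$. The part $f_{12}$ contributes at most $\ell h^\alpha|\delta|^\alpha$. For the other part, put $\varphi(s)=f_{11}\Pi(X,m_0)r_0$. After a change of variable, its contribution is
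\[
P\int f_2(s)\{\varphi(s-\vartheta X^\top\delta)-\varphi(s)\}\,ds.
\]
By Lemma \ref{l:risk}, this is at most $\ell(h^{\alpha-1}|\delta|+\int H\bar H)$. All these terms are $O_*(h^{2\alpha})$.
\end{proof}

Write $E'$ for expectation over the subsample in use, $\sym A=(A+A^\top)/2$, and $\eta_n=\rho^2+\ell n^{-1/2}$.

\begin{lemma}\label{l:exp}
For admissible $(w,\delta)$ we have $U(w,\beta_0+\delta)=P_n\psi+\cE$, where $|\psi|\le\ell$ and:

(i) $\cE=O_*(\ell/n)$, $E'\cE=O_*(\ell n^{-3/2})$ and $E'\{\cE(P_nl^*)^\top\}=O_*(\ell n^{-2})$;

(ii) $P|\psi+l^*|^2=O_*(\rho^2)$;

(iii) $P\psi=\{J(w)+\Gamma_1(\delta)+O_*(\rho^2)\}\delta$, for a map $\Gamma_1$ as in the definition of $\doteq$;

(iv) $-P\psi l^{*\top}=J(w)+O_*(\eta_n)$ and $-\sym P\psi l^{*\top}\doteq J(w)$.
\end{lemma}

\begin{proof}
Let $f=\lambda_0(s+X^\top\delta)$ and $\psi=\psi_1+\psi_2$, with
\[
\psi_1=\int wD_\delta\,dM_\delta,\qquad\psi_2=\int wD_\delta(f-\bar f)R_\delta\,ds.
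\]
Since $P_n\{(X-\bar X)R_\delta\}=0$, the remainder is exactly
\[
\cE=-P_n\int w(\bar X-m_\delta)\,dM_\delta-\int w\hat y(\bar X-m_\delta)(\hat f-\bar f)\,ds=\cE_1+\cE_2.
\]
We also use the representation $l^*=-\int\dot g_0(s+X^\top\delta)D_*\,dM_\delta$.

(i) By \eqref{rs}, $\cE_2=O_*(\ell|\delta|/n)$. The martingale $\cE_1$ has jumps at most $\ell/n$ and predictable variation $O_*(\ell/n^2)$, so $\cE_1=O_*(\ell/n)$ by \eqref{ros}. Put $\varphi=\dot\lambda_0(s+X^\top\delta)D_*$. The covariance of $\cE_1$ with $P_nl^*$ is $O(1/n)$ times $E'\int w\hat y(\bar X-m_\delta)\hat\varphi^\top ds$. Because $E'\{\hat y(\bar X-m_\delta)\}=0$, we may replace $\hat\varphi$ by $\hat\varphi-\bar\varphi$. Then \eqref{rs} gives the stated bound.

(ii) We have $|\psi_2|\le\ell|\delta|$. The martingale isometry and \eqref{dd} give
\[
P|\psi_1+l^*|^2\lesssim\int\jp s^\nu(w-\dot g_0)^2y_\delta+\ell|\delta|^{2\alpha}+O_*(\ell/n)=O_*(\rho^2).
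\]

(iii) Since $P(D_\delta r_\delta)=0$ and $P(D_\delta X^\top r_\delta)=V_\delta$,
\[
P\psi=\Big[\int w\dot\lambda_0V_\delta+\int_0^1P\int w\{\dot\lambda_0(s+\vartheta X^\top\delta)-\dot\lambda_0(s)\}D_\delta X^\top r_\delta\,ds\,d\vartheta\Big]\delta.
\]
Apply \eqref{Jw} and Lemma \ref{l:shift}.

(iv) We have $f-\bar f=\dot\lambda_0D_\delta^\top\delta+O(\ell|\delta|^{1+\alpha})$ and $\int|R_\delta-R_0|\lesssim|\delta|$. Together with \eqref{wacc} and Lemma \ref{l:risk}, these show that $\psi_2$ differs from $\{\int\dot g_0\dot\lambda_0(X-m_0)^{\otimes2}R_0\}\delta$ by $O_*(\ell\rho|\delta|)$ in $L^2(P)$. Hence $P\psi_2l^{*\top}\doteq0$. Next,
\[
-P\psi_1l^{*\top}=P\int w\dot\lambda_0(s+X^\top\delta)D_\delta^{\otimes2}r_\delta+P\int w\dot\lambda_0(s+X^\top\delta)D_\delta(D_*-D_\delta)^\top r_\delta.
\]
The first term is $\doteq J(w)$ by \eqref{Jw} and Lemma \ref{l:shift}. The second is $O_*(\ell n^{-1/2})$ by \eqref{dd}, which proves the first claim.

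For the second claim, replace $w$ by $\dot g_0$ in the second term, at cost $O_*(\ell\rho n^{-1/2})$. Then use the identity
\[
2\sym\{D_\delta(D_*-D_\delta)^\top\}=D_*^{\otimes2}-D_\delta^{\otimes2}-(D_*-D_\delta)^{\otimes2}.
\]
The last square contributes $O_*(\ell/n)$. The integral containing $D_\delta^{\otimes2}$ is $\doteq I$, as just shown. After a change of variable, the integral containing $D_*^{\otimes2}$ is
\[
P\int\dot\lambda_0(s)\dot g_0(s-X^\top\delta)(X-m_0)^{\otimes2}r_0\,ds\doteq I,
\]
by Lemma \ref{l:shift}. The two copies of $I$ cancel.
\end{proof}

\section{Proofs of Theorems \ref{t1}--\ref{t3}}

Dropping a bounded number of observations changes the linear term by $O_*(n^{-1/2})$ and the normalization by a factor $1+O(1/n)$. We may therefore take $n$ divisible by 16. Let $S_j=n^{1/2}I^{-1}P_nl^*$ on fold $j$, so that the efficient linear term is $(S_1+\dots+S_4)/4$.

\begin{proof}[Proof of Theorem \ref{t1}]
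Take any $\cB$-valued pilot with error $O_*(n^{-1/2})$. By Lemma \ref{l:w}, all pairs at which $U$ is evaluated are admissible. For an admissible pair define
\[
\zeta(w,\delta)=n^{1/2}\big[U(w,\beta_0+\delta)-J(w)\{\delta-I^{-1}P_nl^*\}\big].
\]
By Lemma \ref{l:exp}(i) and (iii),
\begin{equation}\label{zeta}
\zeta=n^{1/2}(P_n-P)\upsilon+O_*(\eta_n),\qquad\upsilon=\psi+J(w)I^{-1}l^*.
\end{equation}
Lemma \ref{l:exp}(ii) and \eqref{Jw} give $P|\upsilon|^2=O_*(\rho^2)$. Thus $\zeta=O_*(\rho)$ by \eqref{ros}.

Each column of $F=\hat J-J(\hat w)$ is half the difference of two variables $\zeta$. Therefore $F=O_*(\rho)$ and $\hat J=I+O_*(\rho)$. The safeguard on $\hat J$ acts only on a negligible event, and $\hat J^{-1}=O_*(1)$.

Consider the triple $(1,2,3)$; the others are treated identically. Let $\delta$ be the pilot error, $t=n^{1/2}\delta$, and let $Z_3$ be $n^{1/2}$ times the error of \eqref{step}. Then
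\begin{equation}\label{xi}
\hat J(Z_3-S_3)=\hat J(t-S_3)-n^{1/2}U=F(t-S_3)-\zeta(\hat w,\delta)=:\xi.
\end{equation}
Hence $Z_3-S_3=O_*(\rho)$. Average over the triples. By (A.1), the projection onto $\cB$ acts only on a negligible event. So the updated rule has remainder $O_*(\rho)$, and in particular it is again a valid pilot. Lemma \ref{l:pilot} starts the argument, which then applies to both updates.
\end{proof}

From now on we consider the second update. Its pilots satisfy Theorem \ref{t1}, so for the triple $(1,2,3)$,
\begin{equation}\label{pil}
t=S_1+O_*(\rho),\qquad Et=O(\rho),\qquad I(Z_3-S_3)=\xi+O_*(\rho^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t2}]
The remainder has second moment $O(\rho^2)$. It therefore suffices to show, for each triple, that $\sym E\{(Z_3-S_3)S_j^\top\}=O(\rho^2)$ for every $j$. The fold outside the triple contributes zero by independence.

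Let $\delta'$ be the error of the pilot used inside fold 2. By Lemma \ref{l:exp}(i) and (iii), the expectation of $Fu_j$ over the last part of that fold is
\[
\Gamma_1(\delta')u_j+\Gamma_1(u_j)\delta'+O_*(\rho^2).
\]
Since $E\delta'=O(\rho n^{-1/2})$, we get $EF=O(\rho^2)$. The same lemma gives
\[
E(\xi\mid\text{folds }1,2)=Ft-\Gamma_1(\delta)t+O_*(\rho^2).
\]
The pair $(F,S_2)$ is independent of $(t,S_1)$. Consequently
\[
E(FtS_1^\top)=EF\,E(tS_1^\top)=O(\rho^2),\qquad E(FtS_2^\top)=E\{F(Et)S_2^\top\}=O(\rho^2),
\]
and $E\{\Gamma_1(\delta)tS_2^\top\}=0$. Third moments of $S_1$ are $O(n^{-1/2})$, so \eqref{pil} yields
\[
E\{\Gamma_1(\delta)tS_1^\top\}=n^{-1/2}E\{\Gamma_1(S_1)S_1S_1^\top\}+O(\ell\rho n^{-1/2})=O(\rho^2).
\]
This settles $j=1$ and $j=2$. For $j=3$, the middle expression in \eqref{xi} and Lemma \ref{l:exp}(i) give
\[
E(\xi S_3^\top\mid\text{folds }1,2)\,I=-4\hat J-4P\psi l^{*\top}+O_*(\ell/n).
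\]
By Lemma \ref{l:exp}(iv), the symmetric part of the right side is $\doteq-4\sym F$. Its expectation is $O(\rho^2)$, by the bounds on $EF$ and $E\delta$. In view of \eqref{pil}, $I\sym E\{(Z_3-S_3)S_3^\top\}I=O(\rho^2)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\mathbf S=(S_1,S_2,S_3)$. Call a function $\xi$ of folds 1--3 \emph{orthogonal} if $\xi=O_*(\rho)$ and $E\{\xi G(\mathbf S)\}=O(\eta_n)$. The latter must hold uniformly over $G$ whose derivatives of orders zero to two are bounded by a given polynomial. Orthogonal variables form a linear space. It contains the $O_*(\eta_n)$ functions of these folds and is closed under multiplication by coordinates of $\mathbf S$.

Each $\zeta$ computed within folds 1--3 is orthogonal. To see this, use \eqref{zeta} and condition on all observations outside the subsample. Let $\mathbf S^{(i)}$ be $\mathbf S$ with the term of observation $i$ deleted. Then $\upsilon_i-P\upsilon$ is conditionally centered and independent of $\mathbf S^{(i)}$. Expand $G(\mathbf S)$ about $\mathbf S^{(i)}$ and sum over $i$. The constant terms vanish, and the quadratic remainders total $O_*(n^{-1/2})$. The linear terms total $O_*(1)$ times
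\[
P\upsilon l^{*\top}=P\psi l^{*\top}+J(w)=O_*(\eta_n),
\]
by Lemma \ref{l:exp}(iv). It follows that every $F$ is orthogonal. By \eqref{xi} and \eqref{pil}, so is $Z_j-S_j$ for $j=1,2,3$.

Fold 4 is never used for a pilot, weight or slope. We condition on the other folds and use it for smoothing, a device familiar from $U$-statistics \cite{CJ}. Lemma \ref{l:exp} gives
\[
Z_4=(t-n^{1/2}\hat J^{-1}P\psi)-n^{1/2}\hat J^{-1}(P_n-P)\psi+O_*(\ell n^{-1/2}).
\]
The first bracket equals $I^{-1}FS_1+O_*(\eta_n)$ and is orthogonal. By Lemma \ref{l:exp}(ii)--(iv), the conditional variance of $\psi$ is $2J(\hat w)-I+O_*(\eta_n)$.

The matrix $\hat\Omega$ has the same expansion. Indeed, its martingale part is $O_*(\ell n^{-1/2})$ by \eqref{ros}. By \eqref{rs} and Lemma \ref{l:risk}, its compensator is $\int\hat w^2\lambda_0V_0+O_*(\ell n^{-1/2})$. Moreover,
\[
\int\hat w^2\lambda_0V_0=2J(\hat w)-I+\int(\hat w-\dot g_0)^2\lambda_0V_0=2J(\hat w)-I+O_*(\rho^2).
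\]
Expanding $\hat J^{-1}$ about $I^{-1}$, we find that $\hat\Sigma$ and $\hat J^{-1}\operatorname{var}(\psi)\hat J^{-\top}$ both equal
\[
I^{-1}-I^{-1}(F+F^\top)I^{-1}+O_*(\eta_n).
\]
Thus each differs from $I^{-1}$ by an orthogonal matrix-valued variable.

Put $\sigma^2=z^\top I^{-1}z$ and $S=z^\top(S_1+S_2+S_3)/4$. Apply the Berry--Esseen theorem to fold 4, where $|\psi|\le\ell$. Outside a negligible event the conditional variance is bounded away from zero, and the $O_*(\ell n^{-1/2})$ term is at most $n^{-c}$. The probability in the theorem is therefore
\[
E\,\Phi\Big\{\frac{x(\sigma+\xi_0)-S-\xi_1}{\sigma/2+\xi_2}\Big\}+O(n^{-c}),
\]
with $\xi_0,\xi_1,\xi_2$ orthogonal. For $|x|\le\log n$, expand in these three variables. The linear terms have expectation $O(\eta_n\log n)$ by orthogonality, and the quadratic remainder is $O_*(\ell\rho^2)$. The leading term $E\,\Phi\{2(x\sigma-S)/\sigma\}$ is $\Phi(x)+O(n^{-1/2})$, by the Berry--Esseen theorem for $S$, whose variance is $3\sigma^2/4$. Monotonicity extends the bound to $|x|>\log n$.
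\end{proof}

\section{Proof of Theorem \ref{t4}}

\begin{proof}[Proof of (a)]
We use a hypercube prior as in Assouad's method. The quantity to be predicted, however, depends on the data as well as on the parameter.

A superscript $\circ$ denotes evaluation at the center. Let $v=(I^\circ)^{-1}z$. The function $V_0^\circ$ is continuous and $v^\top I^\circ v>0$, so $v^\top V_0^\circ v$ is bounded away from zero on some compact interval. Divide this interval into cells of length $h\asymp n^{-1/(2p+1)}$ with left endpoints $x_j$. For a nonzero $\varphi\in C_c^\infty(0,1)$, set
\[
\varphi_j(s)=c_1h^p\varphi\{(s-x_j)/h\},\qquad g_\omega=g^\circ+\sum_j\omega_j\varphi_j,\qquad\omega_j=\pm1.
\]
For small $c_1$ and large $n$, all $(\beta^\circ,e^{g_\omega})$ lie in $\Theta$. Give $\omega$ the uniform prior.

The hazard and the function $r$ under $\omega$ differ from their central values by factors $1+O(h^p)$. The same holds for $u^\top V_0u=\min_bP\{(u^\top X-b)^2r_0\}$, for every $u$. Therefore
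\[
I_\omega=I^\circ+2\sum_j\omega_j\int\dot\varphi_j\dot\lambda^\circ V_0^\circ+O(h^p+h^{2p-2})=I^\circ+o(\rho)
\]
uniformly in $\omega$. The last step uses $\int\dot\varphi_j=0$ and uniform continuity of $\dot\lambda^\circ V_0^\circ$. The bound for $\cE_1$ in Lemma \ref{l:exp}, with $\delta=0$, gives $P_nl^*=-U(\dot g_\omega,\beta^\circ)+O_*(\ell/n)$ under $\omega$. Hence
\begin{equation}\label{pred}
z^\top\cR_n(\check\beta)=A+\sum_j\omega_jA_j+o_p(\rho),\qquad A_j=n^{1/2}v^\top U(\dot\varphi_j,\beta^\circ).
\end{equation}
Here $A$ and the $A_j$ are statistics that do not depend on $\omega$, and the $o_p$ term does not depend on $\check\beta$.

Under each $\omega$, $A_j$ is a martingale integral. The isometry, \eqref{rs} and \eqref{ros} give
\[
EA_j^2\asymp h^{2p-1},\qquad EA_j^4\lesssim h^{4p-2},\qquad E\Big(\sum_j\omega_jA_j\Big)^4\lesssim\rho^4.
\]
The likelihood factorizes over the cells. So the $\omega_j$ are independent given the data, with log odds
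\[
\Lambda_j=\sum_i\Big\{2\int\varphi_j\,dN_{0,i}-\int(e^{\varphi_j}-e^{-\varphi_j})\lambda^\circ R_{0,i}\,ds\Big\}.
\]
The mean and variance of $\Lambda_j$ under each $\omega$ are $O(nh^{2p+1})=O(1)$. By Cauchy--Schwarz and Chebyshev's inequality, there is a constant $b$ with $E\{A_j^21(|\Lambda_j|\le b)\}\ge EA_j^2/2$ for all $j$.

Let $\omega'$ be a conditionally independent copy of $\omega$ given the data, and put $D=\sum_j(\omega_j-\omega_j')A_j$. The posterior variance of $\omega_j$ is $\cosh^{-2}(\Lambda_j/2)$. Thus
\[
ED^2=2\sum_jE\{A_j^2\cosh^{-2}(\Lambda_j/2)\}\gtrsim h^{2p-2}\asymp\rho^2,\qquad ED^4\lesssim\rho^4.
\]
The Paley--Zygmund inequality gives $\pr(|D|\ge4c\rho)\ge c$ for some $c>0$. The pairs $(\omega,\text{data})$ and $(\omega',\text{data})$ have the same law. Hence $|A+\sum_j\omega_jA_j|\ge2c\rho$ has probability at least $c/2$, whatever $A$ is. With \eqref{pred}, this proves (a), already for the prior average.
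\end{proof}

\begin{proof}[Proof of (b)]
Choose a compact interval $\mathcal I\subset(s_1,s_2)$ whose interior contains the support of $\dot\lambda^\circ$, and place the cells of part (a) in that interior. Let $\lambda_-$ be the constant value of $\lambda^\circ$ to the left of $\mathcal I$, and put
\[
\gamma(\beta)=\lambda_-^{-1}\log\big\{Ee^{\lambda_-\tau_\beta}/Ee^{\lambda_-\tau_{\beta^\circ}}\big\}.
\]
For $\beta$ in a small fixed ball around $\beta^\circ$, consider the submodel with coefficient $\beta$ and log hazard $g_\omega\{\,\cdot-\gamma(\beta)\}$. If the ball and $c_1$ are small, this submodel lies in $\Theta$, and the derivative of its log hazard is supported in $\mathcal I$. Moreover, all subjects enter before $\mathcal I$, where the hazard is $\lambda_-$, and none is censored before the end of $\mathcal I$.

For $s\in\mathcal I$, $r(s\mid X)$ is therefore a function of $s$ times $E(e^{\lambda_-\tau_\beta}\mid X)$. It follows that $m_0(s)=-\nabla\gamma(\beta)$ on $\mathcal I$, so the score of the submodel is exactly $l^*$. Since $Ee^{\lambda_-\{\tau_\beta-\gamma(\beta)\}}$ does not depend on $\beta$, we also have $I=c_\omega\Sigma(\beta)$. Here $c_\omega\asymp1$, and $\Sigma(\beta)$ is the covariance of $X$ under $Q$ tilted by $e^{\lambda_-\tau_\beta}$, which is positive definite by (A.5). Hence $v(\beta)=I^{-1}z$ and its derivative are bounded uniformly in $\omega$.

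We may assume that $z^\top\check\beta$ is square integrable. For fixed $n$, the likelihood ratios in the submodel are bounded and have bounded continuous gradients. So the bias $b(\beta)=Ez^\top(\check\beta-\beta)$ is continuously differentiable, with $\nabla b=E\{z^\top(\check\beta-\beta)\sum_il_i^*\}-z$. Expanding the square that defines the remainder gives
\begin{equation}\label{vt}
nE\{z^\top(\check\beta-\beta)\}^2-z^\top I^{-1}z=E(z^\top\cR_n)^2+2v^\top\nabla b,\qquad b=n^{-1/2}Ez^\top\cR_n.
\end{equation}
As in the van Trees inequality \cite{GL}, integrate against a density $\pi=\varpi^2$, where $\varpi$ is smooth with compact support in the ball. Since $|\operatorname{div}(\pi v)|\lesssim|\varpi|$, integration by parts yields
\[
\Big|\int\pi v^\top\nabla b\Big|\lesssim\Big(\int\pi b^2\Big)^{1/2}\le n^{-1/2}\Big\{\int\pi E(z^\top\cR_n)^2\Big\}^{1/2}.
\]
Let $B_n$ be the average of $E(z^\top\cR_n)^2$ over $\pi$ and $\omega$. The corresponding average of the left side of \eqref{vt} is at least $B_n-O(n^{-1/2}B_n^{1/2})$. For each fixed $\beta$, the prior-average bound of part (a) applies to the translated center and cells, because $V_0$ is positive definite on $\mathcal I$. Fatou's lemma then gives $\liminf B_n/\rho^2>0$ for every sequence of estimators. As $n^{-1/2}=o(\rho)$, part (b) follows.
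\end{proof}

\end{document}
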